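# When More Machines Hurt: The Round Complexity of Community Detection in the k-Machine Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-machine model, the known round bound for community detection in the stochastic block model improves as machines are added. We show that the true complexity first gets worse. Consider any fixed number of well-separated communities, with expected internal degree $d$ above the connectivity threshold. For every $2\le k\le\sqrt n$, the round complexity of exact recovery is
$$n^{o(1)}\cdot\max\Big\{1,\ \frac{n}{k^2}\exp\big(-d(1-e^{-d/k})\big)\Big\}.$$
On sparse graphs it rises from polylogarithmic to almost linear as $k$ grows, passing through every intermediate exponent, and only then falls. For weak recovery of two communities we find an abrupt transition. Below an explicit critical number of machines $O(1)$ rounds suffice, and above it $\Omega(n/(k^2\log n))$ rounds are necessary. The algorithms run in polynomial time, and the lower bounds hold for arbitrary interactive algorithms.

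## I. Introduction

The stochastic block model (SBM) is the standard test case for community detection. Its $n$ vertices are divided into $r$ hidden blocks. Two vertices are adjacent with probability $p$ if they share a block, and with probability $q<p$ otherwise. Large graphs are stored on many machines, so we would like to know how much communication it takes to find the blocks.

Fathi, Molla and Pandurangan [1] studied this in the $k$-machine model [2], where each vertex is placed on a random machine together with its edges. For fixed $r$, $d=pn/r=\Omega(\log n)$ and $q=o(p/\log n)$, they give a bound of $\tilde O(nd/k^2)$ rounds for a random walk algorithm. They emphasize the quadratic speedup in $k$.

We ask whether this speedup belongs to the problem or only to the algorithm. *Do more machines make community detection faster?* More machines have more links. However, the input is random, and a machine that holds enough of it can infer most of its own labels without communicating. Adding machines destroys this ability. We determine the outcome of this competition.

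### A. Our Contributions

**Exact recovery.** Let $r$ be fixed, $q=o(p)$ and $d\ge(1+\epsilon_0)\log n$. Put
$$x=\frac dk,\qquad D=d(1-e^{-x}),\qquad R=\frac n{k^2}e^{-D}.$$
Roughly, $D$ counts the neighbors of a vertex $u$ that have a second neighbor on the machine of $u$. For every fixed $\epsilon>0$, we give an algorithm that takes $\tilde O(1+n^{\epsilon}R)$ rounds (cf. Theorem 4). We also show that $n^{-\epsilon}R$ rounds do not suffice whenever this number is at least one (cf. Theorem 7). For example, when $d=2\log n$ the complexity is as follows.

| Number of machines | Rounds |
|---|---|
| $k\le 2.88\log n$ | $\operatorname{polylog} n$ |
| $k=\kappa\log n$, with fixed $\kappa>2/\log 2$ | $n^{2e^{-2/\kappa}-1+o(1)}$ |
| $\log n\ll k\le\sqrt n$ | $n^{1+o(1)}/k^2$ |

**Weak recovery.** For two blocks and arbitrary $p>q$, let $\lambda$ be the signal-to-noise ratio, normalized so that the centralized threshold is $\lambda=1$. For $\lambda>1$, the complexity of beating a random guess jumps from $O(1)$ to $\Omega(n/(k^2\log n))$ rounds at
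$$k^*=\frac\lambda2\Big(\lambda+1+\sqrt{(\lambda-1)(\lambda+3)}\Big)$$
machines (cf. Theorem 11). For $p=7/n$ and $q=1/n$, six machines need $O(1)$ rounds and seven need $\Omega(n/\log n)$.

### B. Model, Definitions, and Preliminaries

*1) Graph Model.* The vertex set of $G$ is $V=[n]$. The labels $\sigma_v$ are independent and uniform in $\mathbb Z_r$, so the blocks are nearly equal in size (in [1] they are exactly equal). Given the labels, edges are independent. Labelings are compared up to a permutation of the label names. Logarithms are natural, $\tilde O$ hides powers of $\log n$, and *whp* means with probability $1-o(1)$.

*2) Distributed Computing Model.* Each vertex has an independent, uniformly random *home* machine. Machine $i$ is home to a set $S_i$, and its *view* is the set of edges meeting $S_i$. In each round, every machine may send $B=\Theta(\log n)$ bits to every other machine. The parameters and the partition are known to all machines, which have both private and shared random bits.

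Each machine must output the labels of its own vertices, with names consistent across machines. The convention in [1] allows any machine to output the label of a vertex. We call this *free output*: each vertex must be output at least once, and all outputs must be correct. Theorem 7 treats it as well.

When discussing one machine we write $S=S_i$ and $s=|S|$. The *column* of a vertex $v\notin S$ is its set of neighbors in $S$. Given $S$ and $\sigma_S$, the columns are i.i.d. Since $k\le\sqrt n$, with probability $1-n^{-\omega(1)}$ every machine holds $(1+o(1))n/(rk)$ vertices of every block. We assume this without further comment.

### C. Probabilistic Preliminaries

If $Z$ is a sum of independent indicators and $0<\eta<1$, then
$$\Pr(Z\ge a)\le(e\,\mathbb EZ/a)^a,\qquad \Pr(Z\le a)\le e^{a\log(1/\eta)-(1-\eta)\mathbb EZ}.\tag{1}$$
We use two published results.

**Fact A** ([3, Theorem 5.2]). Let $A$ be the adjacency matrix of an $N$-vertex graph whose edges are independent and have probabilities at most $b/N$, where $b\ge c\log N$. Then $\|A-\mathbb EA\|=O_c(\sqrt b)$ with probability at least $1-N^{-10}$.

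**Fact B** ([4, Corollary 1.11]). On a finite product probability space, let $\mathsf T$ be the Markov operator that resamples each coordinate independently with probability $1-e^{-t}$. If $b<a<1$ and $t\ge\log\frac{1-b}{1-a}$, then $\|\mathsf Tf\|_b\ge\|f\|_a$ for every $f>0$. By a limit, we may also apply this to $f\ge0$.

## II. Related Works

The $k$-machine model is due to Klauck et al. [2]. Connectivity, which is the case $q=0$ of our problem, takes $\tilde O(n/k^2)$ rounds on every graph [5]. Our lower bounds follow the principle of [2], [6] that one machine receives only $O(kB)$ bits per round. For the SBM in this model, we know of no published lower bound and no published improvement on [1]. Li, Peng and Zhu [7] treat the SBM in the MPC model, where the constraint is memory. Chen et al. [8] prove communication bounds for clustering worst-case inputs.

The closest statistical work is by Yun, Lelarge and Proutiere [9]. In our notation, they show that one view determines almost all labels of $S$ exactly when $d^2/k\to\infty$. We borrow their use of columns of size two, and their merging of partial clusterings along the edges between them. For the related bipartite SBM, Ndaoud, Sigalla and Tsybakov [10] give sufficient conditions for exact recovery. Florescu and Perkins [11] find its weak recovery threshold for very unequal sides, which corresponds to the asymptotic form $k^*\sim\lambda^2$ of our threshold. These results concern a single observer. They do not say how much communication is needed when that observer fails.

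Several of our tools are standard. Cleaning up a spectral partition by local votes appears in [12], [13]. Self-avoiding walks were used for weak recovery in [14], [15], and were combined with color coding [16] in [17]. Our lower bound for weak recovery adapts the second moment method of [18], [19] to give an exponentially small success probability.

## III. Algorithm for Exact Recovery

Throughout Sections III and IV, $r\ge2$ and $\epsilon_0\in(0,1]$ are fixed, and
$$d\ge(1+\epsilon_0)\log n,\qquad q=o(p),\qquad 2\le k\le\sqrt n.\tag{2}$$
Fix $C_0\ge1$ such that $(1+\epsilon_0)(1-e^{-C_0/2})\ge1+\epsilon_0/2$. If $x\le C_0$ and $D\le2\log n$, then $k\to\infty$ and
$$dx=\Theta(D),\qquad sp^2=\Theta(D/n),\qquad d=O(\sqrt{k\log n}),\qquad np^2=o(1).\tag{3}$$

**Outline of the Algorithm.** Each machine first works alone. It labels the vertices for which it has conclusive evidence, and *flags* the rest, which form a fraction of about $e^{-D}$. The machines then agree on the names of the blocks. Finally, only the flagged vertices consult their neighbors.

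**Algorithm in Detail.** Let $d_0=(1+\epsilon_0)\log n$. Using shared randomness, keep each edge of $G$ with probability $d_0/d$, and call the resulting graph $H$. We need two procedures.

*Rough* takes an $N$-vertex graph with adjacency matrix $A$ and a degree parameter $b$. Let $h$ be the $\lceil\log_2\log_2N\rceil$-fold iterate of $z\mapsto3z^2-2z^3$. This polynomial has degree $O(\log^2N)$. Sample $\lceil\log^2N\rceil$ seed vertices uniformly, and for each seed $y$ compute
$$U_y=\{v:\ h(A/b)_{yv}\ge r/(2N)\}.$$
Choose seeds $y_1,\dots,y_r$ minimizing the sum, over all seeds $y$, of $\min_j|U_y\triangle U_{y_j}|$. Label $v$ by the first $j$ with $v\in U_{y_j}$, or arbitrarily if there is none.

*Repair*$(F)$ performs $\lceil\log n\rceil+1$ steps. In each step, all vertices of $F$ simultaneously adopt the most frequent label among their $H$-neighbors.

> **Algorithm 1** (with a small constant $\eta>0$). Each machine splits $V\setminus S$ into the set $V_1$ of its first $\lceil\eta n\rceil$ vertices and the remainder $V_2$.
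>
> 1. Read a Poisson$(\eta n/2)$ number of columns from $V_1$. Join $u,w\in S$ if one of these columns equals $\{u,w\}$. Run *Rough* on this graph with $b=\eta e^{-x}dx/2$, and call the resulting labeling $\tau$.
> 2. Say that $v\in V_2$ *supports* label $c$ at $u$ if its column contains $u$ and some $w\ne u$ with $\tau(w)=c$. If exactly one label has at least $\eta D$ supporters at $u$, give $u$ that label. Otherwise flag $u$ and label it arbitrarily. Let $F_i$ be the flagged set of machine $i$.
> 3. For each $i\neq1$, machine 1 samples $\lceil\log^2n\rceil$ edges of $H$ between $S_1$ and $S_i$. It sends them to machine $i$ with the labels of their endpoints in $S_1$. Machine $i$ renames its labels to maximize the number of monochromatic sampled edges.
> 4. Run *Repair*$(\bigcup_iF_i)$.

### A. Analysis

We first analyze the two procedures.

**Lemma 1.** *Let an $N$-vertex graph have independent edges and $r$ blocks of size $(1+o(1))N/r$. Suppose its edge probabilities are $(1+o(1))rb/N$ inside blocks and $o(b/N)$ between blocks, where $b=\Omega(\log N)$. Then with probability $1-O(N^{-10})$, Rough mislabels $o(N)$ vertices.*

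*Proof.* Let $\Pi_0$ be the orthogonal projection onto the span of the block indicators. By Fact A, $\|A/b-\Pi_0\|=o(1)$. So $A/b$ has $r$ eigenvalues $1+o(1)$, and its other eigenvalues are $o(1)$. The projection $\Pi$ onto its top $r$ eigenvectors satisfies
$$\|\Pi-\Pi_0\|_F\le\sqrt{2r}\,\|\Pi-\Pi_0\|=o(1).$$

The map $g(z)=3z^2-2z^3$ satisfies $g(1-z)=1-g(z)$, and $|g(z)|\le4z^2$ for $|z|\le1/2$. Hence $h$ is within $1/N$ of $0$ on $[-1/8,1/8]$, and within $1/N$ of $1$ on $[7/8,9/8]$. It follows that $\|h(A/b)-\Pi_0\|_F=o(1)$.

Every pair $(y,v)$ at which $U_y$ disagrees with the block of $y$ contributes $\Omega(N^{-2})$ to the square of this norm. So all but $o(N)$ vertices $y$ are *good*, meaning that $U_y$ differs from the block of $y$ in $o(N)$ places. By Hoeffding's inequality, the good seeds in each block form a fraction $1/r-o(1)$ of all seeds.

Choosing one good seed per block gives an average cost of $o(N)$ per seed, so the optimal choice does too. Each block therefore has a good seed whose set is within $o(N)$ of some $U_{y_j}$. Different blocks require different $j$, which proves the lemma. ∎

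**Lemma 2.** *Whp $H$ has maximum degree $O(\log n)$, and the following holds for a constant $c'>0$. For every labeling with at most $c'n$ errors and every set $F$ containing those errors, Repair$(F)$ ends with no errors.*

*Proof.* Let $c>0$ be a small constant. By (1), whp the degree bound holds, and every vertex has at least $3cd_0$ $H$-neighbors in its own block and at most $cd_0$ elsewhere. Here we use $d_0=(1+\epsilon_0)\log n$ and $q=o(p)$.

Let $W$ and $W'$ be the error sets before and after a step, with $W\subseteq F$. Then $W'\subseteq F$, and each vertex of $W'$ has at least $cd_0$ neighbors in $W$. Fact A gives
$$cd_0|W'|\le\frac{rd_0}{n}|W||W'|+O\big(\sqrt{d_0|W||W'|}\big).$$
If $|W|\le cn/(2r)$, this implies $|W'|=O(|W|/d_0)\le|W|/e$. Iterating proves the claim. ∎

The next lemma produces the exponent.

**Lemma 3.** *Fix $\epsilon>0$, and suppose that $x\le C_0$ and $\epsilon\log n\le D\le2\log n$. If $\eta$ is small enough, then for each machine, with probability $1-O(n^{-2})$, all unflagged labels are correct after Step 2 and*
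$$|F_i|\le O(1)+n^{\epsilon/2}se^{-D}.$$

*Proof.* Condition on $S$ and $\sigma_S$. A column equals $\{u,w\}$ with probability $(1+o(1))e^{-x}p^2/r$ if $\sigma_u=\sigma_w$, and with probability $o(p^2)$ otherwise. By Poisson splitting, the graph in Step 1 has independent edges, apart from the exponentially unlikely event that $V_1$ is exhausted. By (3), it satisfies the hypotheses of Lemma 1 with $b=\Theta(\log n)$. So, after renaming, $\tau$ has $o(s)$ errors. Condition on $\tau$, which is independent of the columns in $V_2$.

A column supports some wrong label at $u$ with probability at most $o(s)p^2+spq=o(D/n)$. By (1), the probability that $\eta D$ columns do so is at most $(o(1))^{\eta D}=n^{-\omega(1)}$. Thus no wrong label is accepted, and $F_i$ equals the set $F'$ of vertices whose correct label has fewer than $\eta D$ supporters.

A column supports the correct label at $u$ with probability at least
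$$\frac pr\Big(1-(1-p)^{(1-o(1))s/r}\Big)\ge(1-o(1))\frac Dn.$$
Fix $t=\lceil8/\epsilon\rceil$ distinct vertices of $S$. A column contains two given vertices with probability at most $p^2=o(D/n)$. So it supports the correct label at one or more of the $t$ vertices with probability at least $(1-o(1))tD/n$. The number of such columns is binomial, with mean at least $(1-2\eta)tD$.

If all $t$ vertices lie in $F'$, this number is below $\eta tD$. By (1) and $D\le2\log n$, for small $\eta$ this has probability at most $(n^{\epsilon/4}e^{-D})^t$. Hence the $t$-th factorial moment of $|F'|$ is at most $(n^{\epsilon/4}se^{-D})^t$. Markov's inequality gives
$$\Pr\big(|F'|\ge t+n^{\epsilon/2}se^{-D}\big)\le n^{-\epsilon t/4}\le n^{-2}.\qquad∎$$

### B. Complexity in the k-machine model

**Theorem 4.** *Assume (2) and fix $\epsilon>0$. There is an algorithm with polynomial local running time that whp recovers all communities exactly in $\tilde O(1+n^\epsilon R)$ rounds.*

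*Proof.* We may assume $\epsilon<\epsilon_0/2$.

*Case 1: $D\le\epsilon\log n$ or $n/k^2\le\log^2n$.* It is enough to use $\tilde O(n/k^2)$ rounds. We run *Rough* on $H$ with $b=d_0$, followed by *Repair*$(V)$. This is correct by Lemmas 1 and 2.

Whp any two machines are joined by $\tilde O(n/k^2)$ edges of $H$. For a seed $y$ and $\ell\le\deg h$, the vector $A^\ell e_y$ has integer entries with polylogarithmically many bits. So each multiplication by $A$ takes $\tilde O(n/k^2)$ rounds, as does each step of *Repair*. To select the seeds, each machine broadcasts its contributions to the numbers $|U_y\triangle U_{y'}|$.

*Case 2: $n/k^2>\log^2n$ and the hypotheses of Lemma 3 hold.* We run Algorithm 1. By Lemma 3, whp $|F_i|=o(n/k)$ for every $i$.

The set $F_i$ does not depend on how $V\setminus S_i$ is distributed. Given $G$, $H$, $S_i$ and $F_i$, the homes of the other vertices are still independent and uniform among the other machines. Since $H$ has degrees $O(\log n)$, a Chernoff bound shows that whp, for all $i\ne j$,
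$$e_H(F_i,S_j)=O\big((|F_i|/k+\log n)\log n\big),\tag{4}$$
where $e_H$ counts the edges of $H$ between two sets.

Between $S_1$ and $S_i$, whp $H$ has $(1+o(1))d_0n/(rk^2)$ edges inside each block and $o(d_0n/k^2)$ edges across blocks. By (4), only $o(d_0n/k^2)$ of these edges touch a flagged vertex. So in Step 3 the correct renaming makes a fraction $1-o(1)$ of the sample monochromatic, and every other renaming at most $1-2/r+o(1)$. After Step 3, therefore, all errors lie in $\bigcup_iF_i$, which has size $o(n)$. Lemma 2 shows that Step 4 removes them.

Steps 1 and 2 use no communication, and Step 3 takes $\tilde O(1)$ rounds. By (4), Step 4 takes $\tilde O(1+\max_i|F_i|/k)=\tilde O(1+n^{\epsilon}R)$ rounds.

*Remaining cases.* If $D>2\log n$, delete edges at random, using shared randomness, so that $D=2\log n$. If then $x>C_0$, we have $d\le4\log n$. Split each machine at random into $\lceil x/C_0\rceil=O(\log n)$ virtual machines. Now $C_0/2\le x\le C_0$, and by the choice of $C_0$,
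$$(1+\epsilon_0/2)\log n\le D\le2\log n.$$
After these changes Case 1 or Case 2 applies, with $n^\epsilon R\le1$. A virtual round costs $O(\log^2n)$ real rounds, so the total is $\tilde O(1)$. ∎

## IV. A Matching Lower Bound

In this section fix $\epsilon>0$ and suppose that $T:=n^{-\epsilon}R\ge1$. Then $D\le\log n$, which forces $x\le C_0$. So (3) holds. Put
$$m=n^{-\epsilon/2}\,\frac nk\,e^{-D},\qquad\delta=n^{-\epsilon/4},\qquad g=\lceil\sqrt{\log n}\rceil.$$
By (1), whp all degrees in $G$ are at most $8d$.

A vertex $u\in S$ is an *orphan* if it has no neighbor in $S$ and no common neighbor with another vertex of $S$. In the view of its machine, an orphan and its neighbors form an isolated star.

**Lemma 5.** *Whp there are at least $km$ orphans that have at most $g$ neighbors on every machine.*

*Proof.* Fix a machine, and condition on $S$ and $\sigma_S$. A vertex $u\in S$ has no neighbor in $S$ with probability at least $(1-p)^s=\Omega(1)$. A given column contains both $u$ and another vertex with probability
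$$\pi_u\le\frac pr\big(1-e^{-(1+o(1))x}\big)+spq\le(1+o(1))\frac Dn.$$
So $u$ is an orphan with probability at least $n^{-o(1)}e^{-D}$.

For $u\ne u'$, both column events occur only if the column contains $u$ and $u'$. Hence neither occurs with probability at most $(1-\pi_u)(1-\pi_{u'})+p^2$. Therefore
$$\frac{\Pr(u\text{ and }u'\text{ are orphans})}{\Pr(u\text{ is an orphan})\Pr(u'\text{ is an orphan})}\le\frac{(1+2p^2)^n}{1-p}=1+o(1).$$
The expected number of orphans is at least $n^{-o(1)}se^{-D}$, which tends to infinity. By Chebyshev's inequality, whp the machine has at least $4m$ orphans.

Now condition on $G$ and $S$, and assign the other vertices to their homes. An orphan of degree at most $8d$ has more than $g$ neighbors on some machine with probability at most
$$k\,\frac{(16x)^g}{g!}=O\Big(\log n\cdot\frac{(16C_0)^g}{g!}\Big)=o(1),$$
because $kx^2=dx=O(\log n)$. By Markov's inequality, whp this machine has $2m$ orphans of the required kind. By Markov's inequality again, whp at least half of the machines do. ∎

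Fix a machine. Starting from its view and the partition, reveal the true labels one at a time: first those of $S$ and then the others, each in increasing order. Let $\mathcal F_u$ be what is known just before $\sigma_u$ is revealed. Call $u$ *uncertain* for this machine if
$$\max_c\Pr(\sigma_u=c\mid\mathcal F_u)\le1-\delta.$$
This definition involves neither the algorithm nor its messages.

**Lemma 6.** *Whp the following hold for every machine.*

*(a) All of its orphans are uncertain for it.*

*(b) If $q\ge p/\log^{O(1)}n$, every $v\notin S$ with at most $g$ neighbors in $S$ is uncertain for it.*

*Proof.* (a) Let $\mathcal B$ be the event that the block sizes differ by at most $\sqrt n\log n$ in $V$, and by at most $\sqrt s\log n$ in $S$. Then $\Pr(\mathcal B^c)=n^{-\omega(1)}$. By Markov's inequality and a union bound, whp $\Pr(\mathcal B^c\mid\mathcal F_u)\le0.1$ for all vertices and all machines.

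Given the view, the probability of a labeling $\sigma$ of $V$ is proportional to
$$\Big(\frac{1-p}{1-q}\Big)^{J(\sigma)}\prod_{e\text{ in the view}}\frac{p_e}{1-p_e}.$$
Here $p_e\in\{p,q\}$ is the probability of $e$ under $\sigma$, and $J(\sigma)$ counts the monochromatic pairs that meet $S$.

Let $u$ be an orphan of degree at most $8d$. Add $1$ modulo $r$ to the labels of $u$ and all its neighbors. This bijection preserves every $p_e$ in the product, and every label revealed before $\sigma_u$. On $\mathcal B$, it changes $J$ by $O((d\sqrt s+\sqrt n)\log n)$. By (3), the logarithm of the probability changes by $O(\sqrt{k/n}\,\log^2n)=o(1)$. Thus, for every $c$,
$$\Pr(\sigma_u=c+1\mid\mathcal F_u)\ge\tfrac12\Pr(\sigma_u=c,\ \mathcal B\mid\mathcal F_u)\ge\tfrac12\big(\Pr(\sigma_u=c\mid\mathcal F_u)-0.1\big).$$
Hence no label has conditional probability above $0.7$.

(b) Given the view and $\sigma_S$, the labels outside $S$ are independent. For the given $v$, the probabilities of any two labels have ratio at most
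$$\Big(\frac{p(1-q)}{q(1-p)}\Big)^g(1-p)^{-s}=n^{o(1)}.\qquad∎$$

**Theorem 7.** *Assume (2), fix $\epsilon>0$, and suppose $n^{-\epsilon}R\ge1$. Every algorithm that runs for at most $n^{-\epsilon}R$ rounds achieves exact recovery with probability $o(1)$. If $q\ge p/\log^{O(1)}n$, this also holds with free output.*

*Proof.* Fix the algorithm's random bits. In a successful run, some machine outputs at least $m$ of the orphans from Lemma 5. By Lemma 6, these are uncertain for that machine under either output convention.

Fix a machine, a sequence of messages it might receive, and a renaming of the labels. The vertices it outputs and their labels are then functions of its view and the partition. Reveal the true labels in the order above. Whether $u$ is uncertain is known before $\sigma_u$ is revealed, and an output at an uncertain vertex is correct with conditional probability at most $1-\delta$. So the probability that all outputs are correct and include $m$ uncertain vertices is at most $e^{-\delta m}$.

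There are at most $k\,r!\,2^{O(kBT)}$ choices of machine, messages and renaming. Since $\delta m=n^{\epsilon/4}kT$, a union bound completes the proof. ∎

## V. Weak Recovery

Now let $r=2$, with labels $\pm1$, and allow any $p>q$. Put
$$\bar p=\frac{p+q}2,\qquad\Delta=\frac{p-q}2,\qquad\lambda=\frac{n\Delta^2}{\bar p(1-\bar p)},\qquad\rho=\frac\lambda k+\frac{\lambda^2(k-1)}{k^2}.$$
For $\lambda>1$, the condition $\rho>1$ is equivalent to $k<k^*$. The *overlap* of $z\in\{\pm1\}^U$ is $|\langle z,\sigma_U\rangle|/|U|$. For one machine, write
$$\rho_S=\frac{\lambda s}n+\frac{\lambda^2s(n-s)}{n^2}=(1+o(1))\rho.$$

Let $A$ be the adjacency matrix of $G$, and let $Y_{uv}=(A_{uv}-\bar p)/\Delta$. Since $\Delta\le\min(\bar p,1-\bar p)$,
$$\mathbb E[Y_{uv}\mid\sigma]=\sigma_u\sigma_v,\qquad\mathbb E[Y_{uv}^2\mid\sigma]=\frac n\lambda(1+\vartheta\sigma_u\sigma_v),\tag{5}$$
where $\vartheta=\Delta(1-2\bar p)/(\bar p(1-\bar p))\in[-1,1]$.

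For the upper bound we condition on the partition and on $\sigma$. We assume that both labels have frequency at most $(1+n^{-1/5})/2$ in each $S_i$ and in its complement. This holds whp.

**Lemma 8.** *If $\rho_S\ge1+\epsilon$, a machine can compute in polynomial time a vector $z\in\{\pm1\}^S$ that has overlap at least $\gamma_0$ with probability at least $\gamma_0$. Here $\gamma_0=\gamma_0(\epsilon)>0$.*

*Proof.* Let $M_{uv}=1$ if $u\in S$ or $v\in S$, and let $M_{uv}=0$ otherwise. The top eigenvalue $\Lambda$ of $M$ satisfies $\Lambda^2=s\Lambda+s(n-s)$. It follows that $\mu:=\lambda\Lambda/n\ge\sqrt{\rho_S}>1$.

The unit top eigenvector $\psi$ takes a value $\alpha>0$ on $S$ and the value $s\alpha/\Lambda\le\alpha$ elsewhere. Normalization gives $1/2\le s\alpha^2\le1$. Hence $M\le2\Lambda\psi\psi^{\top}$ entrywise, and so
$$(M^j)_{uv}\le2\alpha^2\Lambda^j\qquad\text{for all }u,v\text{ and }j\ge1.\tag{6}$$

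Choose an even $L=O(\log n)$ with $\mu^L\ge2n$, and fix distinct $u,v\in S$. Rows $u$ and $v$ of $M$ coincide, so $(M^L)_{uv}=(M^L)_{uu}\ge\alpha^2\Lambda^L$. Consider a uniformly random walk among those counted by $(M^L)_{uv}$. Given which of its positions lie in $S$, its interior vertices are independent and uniform on their respective sides. Two facts follow.

- The set $\mathcal P$ of self-avoiding walks among them has size at least $\alpha^2\Lambda^L/2$.
- For any set $I$ of edge positions,
$$\sum_{P\in\mathcal P}\ \prod_{ww'\text{ at a position in }I}(1+\vartheta\sigma_w\sigma_{w'})\le6\alpha^2\Lambda^L.\tag{7}$$

For (7), extend the sum to all walks. With exactly uniform interior labels the product has mean at most $2$, and the label imbalance costs a factor of at most $(1+n^{-1/5})^L=1+o(1)$.

Define $W_v=|\mathcal P|^{-1}\sum_{P\in\mathcal P}\prod_{e\in P}Y_e$. By (5), $\mathbb EW_v=\sigma_u\sigma_v$. The symmetric difference of two paths $P,P'$ has all degrees even. So the expectation of their product is
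$$\prod_{ww'\in P\cap P'}\frac n\lambda(1+\vartheta\sigma_w\sigma_{w'})\ \ge0.$$

If $P\ne P'$, their $j$ common edges form a prefix of length $i\ge0$, a suffix of length $i'\ge0$, and $\ell\ge0$ further disjoint segments. There are at most $L^{3\ell}$ ways to position and orient these further segments in the two paths. The rest of $P'$ consists of $\ell+1$ walks of positive length. Given $P$ and the positions, (6) allows at most $(2\alpha^2)^{\ell+1}\Lambda^{L-j}$ choices for them. Using $j\ge i+i'$ and (7), we obtain
$$|\mathcal P|^2\,\mathbb EW_v^2\le6\alpha^2\Lambda^{2L}\Big(\mu^{-L}+2\alpha^2\sum_{i,i',\ell\ge0}\mu^{-i-i'}(2\alpha^2L^3)^\ell\Big)=O_\epsilon(\alpha^4\Lambda^{2L}).$$
The term $\mu^{-L}\le\alpha^2$ accounts for $P=P'$. Thus $\mathbb EW_v^2=O_\epsilon(1)$.

To work in polynomial time, color the vertices randomly with $L+1$ colors. Sum over the paths with distinct colors by dynamic programming [16], and divide by the probability that a path has distinct colors, which is at least $e^{-L-1}$. Average over $\lceil e^{2L+2}\rceil$ colorings. This preserves the mean. It at most doubles the second moment, because every pair of paths contributes a nonnegative term. Let $K=O_\epsilon(1)$ bound the new second moment.

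Finally, clip each estimate to $[-2K,2K]$. This changes its mean by at most $1/2$. Let $z_v$ be a random sign whose mean is the clipped value divided by $2K$, and set $z_u=1$. Then $\mathbb E[\sigma_u\langle z,\sigma_S\rangle]\ge s/(4K)$. So $\gamma_0=1/(8K)$ works. ∎

**Lemma 9.** *If $\rho\ge1+\epsilon$ and $k\le\sqrt n/\log n$, then overlap $\Omega_\epsilon(1)$ on $V$ can be reached whp in $O_\epsilon(1)$ rounds and polynomial time.*

*Proof.* Note that $\rho>1$ implies $\lambda\ge\sqrt{k/2}$. Let $\eta>0$ be small in terms of $\epsilon$. Using shared randomness, make each pair of vertices a *test pair* with probability $\eta$, a *link pair* with probability $\eta$, and an ordinary pair otherwise.

*A list of candidates.* Each machine replaces its entries at test and link pairs by fresh Bernoulli$(\bar p)$ bits, obtaining a view $G'$. In a *trial*, it replaces each entry of $G'$ by another such bit with probability $\eta$, obtaining $G''$, and applies Lemma 8 to $G''$. This is legitimate because $G''$ is an SBM view with parameter at least $(1-3\eta)\Delta$, and hence has $\rho_S\ge1+\epsilon/2$.

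Let $f(G'')$ be the success probability of Lemma 8 on input $G''$, and let $\nu$ be the product law of $G''$. Then $\mathbb E_\nu f\ge\gamma_0$. In each coordinate, the transition probabilities from $G'$ to $G''$ are at least $\eta/2$ times the marginal of $\nu$. The transition operator therefore factors as $\mathsf K=\mathsf K'\mathsf T$. Here $\mathsf T$ resamples each coordinate from $\nu$ with probability $\eta/2$, and $\mathsf K'$ is a Markov operator carrying the law of $G'$ to $\nu$.

Put $a=\eta/4$. Jensen's inequality and Fact B with $b=-a$ give
$$\mathbb E(\mathsf Kf)^{-a}\le\mathbb E_\nu(\mathsf Tf)^{-a}\le1/\mathbb E_\nu f^a\le1/\gamma_0.$$
So with probability $1-O(n^{-2})$ over $G'$, a trial succeeds with conditional probability at least $n^{-2/a}$. After $\lceil n^{1+2/a}\rceil$ trials, whp every machine has a candidate of overlap at least $\gamma_0$ in its list.

*Choosing a candidate.* Given the types of the pairs, the true entries at test pairs are independent of the lists. For a candidate $z$ and $v\notin S$, let
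$$Q_v=\sum z_uz_{u'}Y_{uv}Y_{u'v},$$
summed over ordered pairs of distinct $u,u'\in S$ such that $uv$ and $u'v$ are test pairs. Put $w=2n/\lambda$. By (5),
$$\operatorname{Var}Q_v\le2s^2w^2+4s^3w=O(ks^4).$$

Split $V\setminus S$ into $\lceil\log^2n\rceil$ nearly equal groups. Whp, for all $u\ne u'$ and every group, a fraction $\eta^2+o(1)$ of the group forms test pairs with both $u$ and $u'$. The average of $Q_v$ over a group then has mean $\eta^2\langle z,\sigma_S\rangle^2+o(s^2)$ and variance $o(s^4)$. The median of the group averages estimates $\eta^2\langle z,\sigma_S\rangle^2$ to within $o(s^2)$, with probability $1-n^{-\omega(1)}$. Machine $i$ selects the candidate $z^i$ with the largest median. Whp all signed overlaps $\gamma_i=\langle z^i,\sigma_{S_i}\rangle/|S_i|$ satisfy $|\gamma_i|\ge\gamma_0/2$.

*Agreeing on the sign.* Using shared randomness, sample $U\subseteq S_1$ of size $\lceil Ck\log n\rceil$. Machine 1 divides the bits $z^1_U$ among the machines, and each broadcasts its share. This takes $O(C)$ rounds. Machine $i\neq1$ multiplies $z^i$ by the sign of
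$$Z_i=\frac1{\eta|U||S_i|}\sum z^1_uz^i_vY_{uv},$$
where the sum is over link pairs with $u\in U$ and $v\in S_i$.

By Hoeffding's inequality and a union bound, whp, for all sign vectors $y$ on $S_1$ and $y'$ on $S_i$,
$$\sum_{uv\text{ link}}y_uy'_v=\eta\sum_uy_u\sum_vy'_v+o(s^2).$$
So $Z_i$, averaged over $U$ and the link entries, equals $\gamma_1\gamma_i+o(1)$. For large $C$, Hoeffding's inequality for sampling shows that, with probability $1-O(n^{-2})$, fixing $U$ changes this mean by at most $\gamma_0^2/16$.

Given $U$, the link entries are independent of each other and of all the $z^i$. Each has variance at most $w$ and range $1/\Delta\le w$. By Bernstein's inequality, $Z_i$ deviates from its mean by more than $\gamma_0^2/16$ with probability $\exp(-\Omega(|U|\lambda/k))\le n^{-2}$. Hence whp every $Z_i$ has the sign of $\gamma_1\gamma_i$, and the combined output has overlap at least $\gamma_0/2$. ∎

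Below the threshold, a single machine succeeds so rarely that we can take a union bound over all messages.

**Lemma 10.** *Let $\rho_S\le1-\epsilon$, and let $z\in\{\pm1\}^S$ be any function of the view. With $\sigma$ random, for every $\gamma\in(0,1]$,*
$$\Pr\big(\langle z,\sigma_S\rangle\ge\gamma s\big)=O_{\epsilon,\gamma}\big(e^{-\epsilon\gamma^4s/32}\big).$$

*Proof.* Let $\mathbb Q$ be the law of a view with i.i.d. Bernoulli$(\bar p)$ entries. Let $L_\sigma$ be the likelihood ratio, with respect to $\mathbb Q$, of the view under the labels $\sigma$. The probability in question is $\mathbb E_{\mathbb Q}Z$, where
$$Z=\mathbb E_\sigma\big[L_\sigma\mathbf 1\{\langle z,\sigma_S\rangle\ge\gamma s\}\big].$$

Fix a view with $Z>0$. Draw $\sigma,\sigma'$ independently, with probability proportional to this integrand, and put $X=\langle\sigma_S,\sigma'_S\rangle$. By Cauchy–Schwarz, $\mathbb EX=\|\mathbb E\sigma_S\|^2\ge\gamma^2s$. Since $X\le s$, we have $X\ge\gamma^2s/2$ with probability at least $\gamma^2/2$. In terms of independent uniform $\sigma,\sigma'$, this gives
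$$Z^2\le2\gamma^{-2}\,\mathbb E_{\sigma,\sigma'}\big[L_\sigma L_{\sigma'}\mathbf 1\{X\ge\gamma^2s/2\}\big].$$

Let $X'$ be the inner product of $\sigma$ and $\sigma'$ outside $S$. Then
$$\mathbb E_{\mathbb Q}L_\sigma L_{\sigma'}=\prod_{uv\text{ meeting }S}\Big(1+\frac\lambda n\sigma_u\sigma'_u\sigma_v\sigma'_v\Big)\le\exp\Big(\frac\lambda n\Big(\frac{X^2}2+XX'\Big)\Big).$$
Its average over $X'$ is at most $\exp(\rho_SX^2/(2s))$. A sum of $s$ random signs satisfies $\mathbb Ee^{\beta X^2/(2s)}\le(1-\beta)^{-1/2}$ for $0\le\beta<1$. Taking $\beta=1-\epsilon/2$ gives
$$\mathbb E_{\mathbb Q}Z^2\le2\gamma^{-2}\sqrt{2/\epsilon}\ e^{-\epsilon\gamma^4s/16}.$$
The claim follows by Cauchy–Schwarz. ∎

**Theorem 11.** *Fix $\epsilon>0$ and let $2\le k\le\sqrt n/\log n$.*

*(a) If $\rho\ge1+\epsilon$, a polynomial-time algorithm whp reaches overlap $\Omega_\epsilon(1)$ in $O_\epsilon(1)$ rounds.*

*(b) If $\rho\le1-\epsilon$, then for every $\gamma>0$ there is $c>0$ such that every algorithm with at most $cn/(k^2\log n)$ rounds reaches overlap $\gamma$ with probability $o(1)$.*

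*Proof.* Part (a) is Lemma 9. For (b), fix the partition and the random bits. Overlap $\gamma$ on $V$ requires overlap at least $\gamma$ on some $S_i$. Apply Lemma 10, with $\epsilon/2$, to each machine, each sign, and each of the $2^{O(cn/k)}$ possible sequences of incoming messages. For small $c$, the total probability is $o(1)$. ∎

For constant $k$, constant average degree and fixed $\lambda>1$, part (b) is tight up to the logarithm. One machine can collect the graph in $O(n)$ rounds and apply [14] or [15].

## VI. Conclusion

For a fixed number of well-separated communities, we determined the round complexity of exact recovery in the $k$-machine model up to a factor $n^{o(1)}$. It equals the number of orphans divided by the number of links, so adding machines can raise the cost by a polynomial factor. For weak recovery of two communities, one additional machine can raise the cost from constant to almost linear.

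Two cases of exact recovery remain open. When $q$ is a constant fraction of $p$, a machine can have misleading evidence about a vertex as well as too little, and our proofs do not give the exponent. When $r$ grows with $n$, agreeing on the names of the blocks may itself become expensive.
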